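# Limits of Compact Linear Programs for the Minimum Tour Cover in Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum tour cover problem asks for a lightest closed walk that meets every edge of a weighted graph. Könemann, Konjevod, Parekh and Sinha approximate it within 3, and Nguyen within 3.5 using a compact linear program. The known lower bound of 2 comes from vertex cover and says nothing about bipartite graphs. We show that the barrier persists on these graphs. Unconditionally, there are bipartite graphs on which every linear relaxation with integrality gap at most $2-\varepsilon$ has size $2^{|V|^{\Omega(1)}}$. Approximation within $2-\varepsilon$ on bipartite graphs is NP-hard for weights in $\{1,2\}$ under the Unique Games Conjecture, and for unit weights under the Small Set Expansion Hypothesis. We also show that a compact linear program gives the factor $21/8$ on bipartite graphs with arbitrary nonnegative weights.

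## 1 Introduction

Consider a connected graph $G=(V,E)$ with edge weights $c:E\to\mathbb{Q}_+$. A *tour cover* of $G$ is a walk such that

1. every edge of $G$ has an end that the walk visits,
2. the walk is closed.

If the walk traverses each edge $e$ exactly $x_e$ times, then $x$ is its *incidence vector* and its weight is

$$c(x)=\sum_{e\in E}c_ex_e .$$

The *minimum tour cover problem* asks for a tour cover of least weight, and we denote this weight by OPT.

Arkin, Halldórsson and Hassin [1] defined the problem and gave a 5.5-approximation. Könemann, Konjevod, Parekh and Sinha [13] reached the factor 3 with an exponential family of cut constraints. Progress on the traveling salesman problem [11] lowers this by a tiny constant. Nguyen [16] kept only one constraint per edge and obtained 3.5.

Weighted vertex cover limits how far these factors can be improved: to reduce it to tour cover, join a new vertex to all others and make the old edges very heavy. So no factor below 2 is possible in polynomial time under the Unique Games Conjecture (UGC), unless P = NP [12], and none is possible for compact linear relaxations [2]. Two neighbouring problems, minimum tree cover and minimum edge dominating set, do admit the factor 2 [8], [9].

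In a bipartite graph, vertex cover is solved exactly by a linear program with one constraint per edge. The only lower bounds we know of for tour cover in this class are inherited from the traveling salesman problem by attaching a leaf to every city (see [7] for cubic bipartite graphs), and they are close to 1. The factor 3 is the product of a loss of 2 for choosing the vertex cover and a loss of 3/2 for Christofides' algorithm [4]. One might therefore hope for a factor near 3/2 on bipartite graphs.

In this paper we show that the loss of 2 remains. It holds for algorithms under the UGC, even with weights in $\{1,2\}$ (Theorem 1). It holds for compact linear relaxations with no assumption (Theorem 2). It holds for unit weights under the Small Set Expansion Hypothesis (SSEH, Theorem 3). A recent preprint [17] announces a proof of the UGC, which would remove the assumption from Theorem 1. The difficulty is one of balance. A closed walk alternates between the two sides, so it pays twice for the side on which it visits more vertices, and a small *balanced* vertex cover is hard to find.

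We complement these bounds with a $21/8$-approximation for bipartite graphs (Theorem 4). The best integrality gap of a compact relaxation on this class thus lies between 2 and 2.625. Its exact value remains open.

Several ideas are borrowed. Our first construction is a double cover of the graph of Khot and Regev [12], in the $q$-ary form of Dinur, Mossel and Regev [5]. Long code reductions to balanced biclique appear in [3], [15]. The route from constraint satisfaction through unique games to linear programming lower bounds follows Bazzi et al. [2]. The new points are that the intended cover can be traversed at one edge per vertex, and that two different weights force balance in every block separately. The latter removes the need for the expansion hypotheses used in [3], [15]. Our algorithm refines that of [13], and its analysis uses moats as in [10] and Wolsey's bound on parity correction [19].

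We use the following notation. For $S\subseteq V$, the edges leaving $S$ form $\delta(S)$ and the edges inside $S$ form $E(S)$. For $F\subseteq E$ we put $x(F)=\sum_{e\in F}x_e$. A *relaxation* for $G$ is a linear system, in $x\in\mathbb{R}^E$ and any auxiliary variables, whose projection on $x$ contains the incidence vector of every tour cover using no edge more than twice. It may depend on $G$ in any way, but not on $c$. Its *size* is its number of variables and constraints. Its *gap* is at most $\rho$ if $c(x)\ge \mathrm{OPT}/\rho$ for all feasible $x$ and all $c\ge0$.

Section 2 proves the three lower bounds. Section 3 presents the algorithm.

## 2 A Lower Bound of 2

### 2.1 Three Steps of the Construction

Let $H$ be a graph, possibly with loops. The bipartite graph $B(H)$ has sides $(V(H)\times\{i\})\cup\{z_i\}$ for $i=0,1$. The vertices $(u,0)$ and $(v,1)$ are adjacent when $uv\in E(H)$, and each $z_i$ is adjacent to the whole opposite side.

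**Lemma 1.** *Suppose that a vertex cover of $H$ is partitioned into paths, single vertices being allowed. Then $B(H)$ has a tour cover, using no edge more than twice, that consists of two traversals of $z_0z_1$ and of $2(k+1)$ traversals for each path $P$ with $k$ vertices. The latter have their ends among $z_0$, $z_1$ and the copies of the vertices of $P$.*

*Proof.* Each path $P$ lifts to two disjoint paths of $B(H)$, which together contain both copies of every vertex of $P$. Join both ends of each lifted path to the adjacent $z_i$. This uses $2(k+1)$ edges and adds 2 to the degrees of $z_0$ and $z_1$. Finally add $z_0z_1$ twice. The resulting multigraph is connected, has even degrees, and meets every edge of $B(H)$. ∎

A *game* $\Phi$ has a finite set $Y$ of variables, a probability distribution $\mu$ on $Y$, a label set $\Lambda$ with $|\Lambda|\ge2$, and constraints $(a,a',\pi)$, where $a,a'\in Y$ and $\pi$ is a permutation of $\Lambda$. A set $Y_0\subseteq Y$ is *$t$-consistent* if its variables can be given nonempty lists $L(a)\subseteq\Lambda$ of at most $t$ labels such that

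$$\pi(L(a))\cap L(a')\ne\emptyset\quad\text{for every constraint }(a,a',\pi)\text{ with }a,a'\in Y_0 .$$

Let $\mathrm{val}_t(\Phi)$ be the largest measure $\mu(Y_0)$ of a $t$-consistent set.

Fix an odd $q\ge3$, and put $Q=\{0,\dots,q-1\}^\Lambda$ and $N=|Q|$. We turn $\Phi$ into a weighted graph as follows.

**Step 1.** Add the constraint $(a,a,\mathrm{id})$ for each $a\in Y$. This does not change $\mathrm{val}_t$.

**Step 2.** Build a graph $H$ on $Y\times Q$. For each constraint $(a,a',\pi)$, join $(a,\omega)$ to $(a',\omega')$ whenever there is no $i\in\Lambda$ with $\omega_i$ and $\omega'_{\pi(i)}$ both odd.

**Step 3.** Let $G=B(H)$. *Block* $a$ consists of the two copies of $\{a\}\times Q$. Let $E_a$ be the set of edges inside block $a$ or between it and $\{z_0,z_1\}$, and give these edges weight $\mu_a$. An edge between distinct blocks $a,a'$ is called *outer* and gets weight $\mu_a+\mu_{a'}$. The edge $z_0z_1$ gets a weight $c_0\ge0$, to be chosen later.

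Note that $\mu$ affects only the weights and not the graph.

### 2.2 Analysis of the Tour Covers of $G$

**Lemma 2.** *If $Y_0$ is 1-consistent, then $G$ has a tour cover $x$ that uses no outer edge, uses no edge more than twice, and satisfies*

$$x(E_a)\le(1+1/q)^2N\ \text{ for }a\in Y_0,\qquad x(E_a)\le 3N\ \text{ for }a\notin Y_0 .$$

*Proof.* Let $\lambda(a)$ be the label of $a\in Y_0$. By Step 2, the set

$$\{(a,\omega): a\in Y_0,\ \omega_{\lambda(a)}\text{ odd}\}$$

spans no edge or loop of $H$. We partition its complement into paths. Since $q$ is odd, two cyclically consecutive elements of $\{0,\dots,q-1\}$ are never both odd.

For $a\in Y_0$, the complement contains the $\frac{q+1}{2q}N$ vertices $(a,\omega)$ with $\omega_{\lambda(a)}$ even. Adding 1 modulo $q$ to every coordinate except $\lambda(a)$ permutes these vertices and sends each to a neighbour. Every orbit has $q$ elements and so gives a path with $q$ vertices. For $a\notin Y_0$, adding 1 to all coordinates partitions $\{a\}\times Q$ in the same way.

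Lemma 1 spends $2(q+1)$ traversals on each path. This makes $(1+1/q)^2N$ traversals in the first case and $2(1+1/q)N\le3N$ in the second. ∎

For the converse we need the low-degree influences $I_i^{\le k}(f)$, $i\in\Lambda$, of a function $f:Q\to\{0,1\}$, as defined in [5]. They are nonnegative, their sum is at most $k$, and permuting the coordinates permutes them accordingly. We use the following case of [5, Theorem 3.1].

> Let $T$ be the transition matrix of a symmetric, irreducible and aperiodic Markov chain on $\{0,\dots,q-1\}$, and let $\eta>0$. There are $k$ and $\beta>0$, independent of $\Lambda$, with the following property. If $f,g:Q\to\{0,1\}$ have mean at least $\eta$ and $\langle f,T^{\otimes\Lambda}g\rangle=0$, then $I_i^{\le k}(f)\ge\beta$ and $I_i^{\le k}(g)\ge\beta$ for some $i\in\Lambda$.

**Lemma 3.** *For every odd $q\ge3$ and $\eta\in(0,1)$ there is a $t$ such that, for every game $\Phi$,*

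$$\mathrm{OPT}\ \ge\ 2(1-\eta)\,(1-\mathrm{val}_t(\Phi))\,N .$$

*Proof.* Let $T(i,j)=2/(q+1)$ if $i$ and $j$ have different parities or if $i=j$ is even, and $T(i,j)=0$ otherwise. This chain is symmetric, irreducible and aperiodic, and it never moves from an odd state to an odd state. Take $k$ and $\beta$ as above and put $t=\lceil 2k/\beta\rceil$.

Fix a tour cover. Let $f_a^j:Q\to\{0,1\}$ indicate the unvisited vertices on side $j$ of block $a$. Let $Y_0$ be the set of variables $a$ for which both $f_a^0$ and $f_a^1$ have mean at least $\eta$. Let $L(a)$ consist of the labels with influence at least $\beta$ on $f_a^0$ or $f_a^1$, or of one arbitrary label if there are none. Then $|L(a)|\le t$.

Consider a constraint $(a,a',\pi)$ inside $Y_0$. For $\psi\in Q$ define $\psi'$ by $\psi'_{\pi(i)}=\psi_i$, and put $g(\psi)=f^1_{a'}(\psi')$. If $T^{\otimes\Lambda}(\omega,\psi)>0$, then $((a,\omega),0)$ and $((a',\psi'),1)$ are adjacent, so one of them is visited. Hence $\langle f_a^0,T^{\otimes\Lambda}g\rangle=0$, and some $i$ has influence at least $\beta$ on both $f_a^0$ and $g$. It follows that $i\in L(a)$ and $\pi(i)\in L(a')$. So $Y_0$ is $t$-consistent, and $\mu(Y_0)\le\mathrm{val}_t(\Phi)$.

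In each block $a\notin Y_0$, choose one side with at least $(1-\eta)N$ visited vertices, and give these vertices the price $\mu_a$. All other vertices get price 0. An edge of $E_a$ has at most one priced end. Thus every edge of $G$ weighs at least the sum of the prices of its ends. The walk enters and leaves every visited vertex, so its weight is at least twice the total price, which is at least $(1-\eta)N\,\mu(Y\setminus Y_0)$. ∎

### 2.3 Consequence for Algorithms

Khot and Regev [12, Section 3] prove the following under the UGC. For all $\eta>0$ and $t\ge1$ there is a label set for which it is NP-hard to distinguish $\mathrm{val}_1(\Phi)\ge1-\eta$ from $\mathrm{val}_t(\Phi)\le\eta$, with $\mu$ uniform.

**Theorem 1.** *Assume the UGC. For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the minimum tour cover within $2-\varepsilon$ on bipartite graphs with weights in $\{1,2\}$.*

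*Proof.* Given $q$ and $\eta$, take $t$ from Lemma 3. Apply the construction to the games above, with $c_0=1/|Y|$. This takes polynomial time, and all weights are $1/|Y|$ or $2/|Y|$.

If $\mathrm{val}_1(\Phi)\ge1-\eta$, then Lemma 2 and $N\ge q^2$ give

$$\mathrm{OPT}\le\big((1+1/q)^2+3\eta+2/q^2\big)N .$$

If $\mathrm{val}_t(\Phi)\le\eta$, then Lemma 3 gives $\mathrm{OPT}\ge2(1-\eta)^2N$. The ratio of the two bounds exceeds $2-\varepsilon$ for large $q$ and small $\eta$. Finally multiply all weights by $|Y|$. ∎

### 2.4 Consequence for Linear Programs

We now need a single graph whose weights can encode every instance of the maximum cut problem on $[n]=\{1,\dots,n\}$. For a graph $\Gamma$ on $[n]$ with at least one edge, let $\mathrm{mc}(\Gamma)\ge1/2$ be the largest fraction of its edges in a cut. Kothari, Meka and Raghavendra [14, Corollary 1.3] prove:

> For every $\varepsilon'>0$ there is a $\nu'>0$ such that no sequence of linear relaxations of maximum cut on $[n]$ has size less than $2^{n^{\nu'}}$ and integrality gap less than $2-\varepsilon'$.

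In such a relaxation, auxiliary variables are allowed and only the objective depends on $\Gamma$.

For integers $R,d\ge2$, define a game $\Phi_n$ with $\Lambda=\{0,1\}^R$, where addition is modulo 2. A variable $a$ consists of $R$ ordered pairs $(u_i^0,u_i^1)$ of distinct elements of $[n]$ and $d$ vectors $\theta^1,\dots,\theta^d\in\{0,1\}^R$. Its $j$-th *question* is

$$w^j(a)=\big(u_1^{\theta^j_1},\dots,u_R^{\theta^j_R}\big)\in[n]^R .$$

Whenever $w^j(a)=w^{j'}(a')$, we include the constraint $(a,a',\pi)$ with $\pi(\lambda)=\lambda+\theta^j(a)+\theta^{j'}(a')$.

A graph $\Gamma$ determines $\mu$. The pairs are uniformly random oriented edges of $\Gamma$, the vectors $\theta^j$ are uniform, and all these choices are independent.

**Lemma 4.**

(i) *For every $\varphi:[n]\to\{0,1\}$, the variables whose $R$ pairs are all cut by $\varphi$ form a 1-consistent set.*

(ii) *For all $t$ and $\eta>0$ there are $R$ and $d$, independent of $n$, such that $\mathrm{mc}(\Gamma)\le2/3$ implies $\mathrm{val}_t(\Phi_n)\le\eta$.*

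*Proof.* (i) Give $a$ the label $\lambda(a)=(\varphi(u_i^0))_{i\le R}$. Then $\lambda(a)+\theta^j(a)$ is the image of $w^j(a)$ under $\varphi$, so all constraints inside the set hold.

(ii) Consider the following two-prover game. The referee draws an oriented edge $(u^0,u^1)$ of $\Gamma$ and independent bits $\theta,\theta'$. One prover receives $u^\theta$ and the other $u^{\theta'}$. They win if their answer bits satisfy $\alpha+\theta=\alpha'+\theta'$.

If the provers win all four tests on an edge, then the first prover's strategy cuts that edge. So they win with probability at most $11/12$. Raz's theorem [18] says that the value of a game repeated $R$ times in parallel decays exponentially, at a rate depending only on the original value and the number of answers. Our repeated game therefore has value at most $\kappa^R$, for an absolute constant $\kappa<1$. Take $d=2t^3$, and choose $R\ge2$ with $\kappa^R<\eta/(2t^3)$.

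Suppose that $Y_0$ is $t$-consistent and $\mu(Y_0)>\eta$. We decode the lists as in [12]. For each question $w$ that occurs in $Y_0$, fix $a'\in Y_0$ and $j'$ with $w^{j'}(a')=w$, and draw $\alpha(w)$ uniformly from $L(a')+\theta^{j'}(a')$. Answer all other questions arbitrarily. For a variable $a$, put $g_j=\alpha(w^j(a))+\theta^j(a)$.

Let $a\in Y_0$. By consistency, each $g_j$ lies in $L(a)$ with probability at least $1/t$. If $m$ of them do, then at least $m^2/t$ ordered pairs $(j,j')$ have $g_j=g_{j'}$. Since $\mathbb{E}[m^2]\ge d^2/t^2$, the expected number of such pairs with $j\ne j'$ is at least

$$d^2/t^3-d=d^2/(2t^3).$$

Hence, for some fixed $\alpha$, a variable drawn from $\mu$ and a random pair $j\ne j'$ satisfy $g_j=g_{j'}$ with probability at least $\eta/(2t^3)$. This is exactly the probability of winning the repeated game when both provers use $\alpha$, which contradicts the choice of $R$. ∎

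**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are a $\nu>0$ and infinitely many bipartite graphs $G=(V,E)$ for which every relaxation with gap at most $2-\varepsilon$ has size at least $2^{|V|^\nu}$.*

*Proof.* Choose $q$ and $\eta$ so that

$$\frac{2(1-\eta)^2}{2-\varepsilon}\ \ge\ (1+1/q)^2+\frac\varepsilon4 . \tag{1}$$

Take $t$ from Lemma 3, and then $R,d$ from Lemma 4. Let $G_n$ be the graph built from $\Phi_n$. It has $O(n^{2R})$ vertices.

Start from a relaxation for $G_n$ with gap at most $2-\varepsilon$. Add a variable $\xi_{uv}\in[0,1]$ for each unordered pair in $[n]$, and the constraints

$$x_e=0\ \ (e\text{ outer}),\qquad x(E_a)\le(1+1/q)^2N+3N\sum_{i=1}^R\xi_{u_i^0u_i^1}\ \ (a\in Y). \tag{2}$$

By Lemmas 4(i) and 2, every cut gives a feasible point in which $\xi$ indicates the uncut pairs. We may also bound all variables by a box that contains these points. Let $\bar\xi$ be the average of $\xi$ over the edges of $\Gamma$. Maximizing $1-\bar\xi$ over this system is a linear relaxation of maximum cut.

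If $\mathrm{mc}(\Gamma)>2/3$, its value is at most $1\le\frac32\mathrm{mc}(\Gamma)$. Otherwise, give $G_n$ the weights defined by $\Gamma$, with $c_0=0$. By Lemmas 4(ii) and 3 and by (2), every feasible point satisfies

$$\frac{2(1-\eta)^2N}{2-\varepsilon}\ \le\ c(x)=\sum_{a\in Y}\mu_a\,x(E_a)\ \le\ (1+1/q)^2N+3NR\,\bar\xi .$$

With (1), this gives $\bar\xi\ge\varepsilon/(12R)$. The value is then at most $1-\varepsilon/(12R)\le(2-\varepsilon/(6R))\,\mathrm{mc}(\Gamma)$.

The integrality gap for maximum cut is thus bounded away from 2. By [14], the enlarged system has size at least $2^{n^{\nu'}}$ for some $\nu'>0$ and infinitely many $n$. The enlargement changed the size only by a constant factor and a polynomial in $n$, so any $\nu<\nu'/(2R)$ works. ∎

### 2.5 Unit Weights

With unit weights, a walk could use outer edges to compensate an imbalance in one block by an opposite imbalance in another. We therefore use a different graph $H$, starting from the following result of Manurangsi [15, Lemma 9].

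> Assume the SSEH. For every $\gamma>0$ it is NP-hard to distinguish, for a bipartite graph with $n$ vertices on each side, between containing $K_{(1/2-\gamma)n,(1/2-\gamma)n}$ (the yes case) and containing no $K_{\gamma n,\gamma n}$ (the no case).

Call a digraph *$\gamma$-joined* if, for any two vertex sets of density at least $\gamma$, it has an arc from the first to the second. In a *product* of digraphs, an arc must be an arc in every coordinate.

**Lemma 5.** *The product of a $\gamma_1$-joined digraph and a $\gamma_2$-joined digraph is $(\gamma_1+\gamma_2)$-joined.*

*Proof.* In a set of density at least $\gamma_1+\gamma_2$, at least a $\gamma_1$ fraction of the first coordinates have a section of density at least $\gamma_2$. Given two such sets, choose an arc between two such first coordinates, and then an arc between their sections. ∎

**Theorem 3.** *Assume the SSEH. For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the minimum tour cover within $2-\varepsilon$ on bipartite graphs with unit weights.*

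*Proof.* Let $K$ be the bipartite complement of the given graph, and compute a maximal matching of $K$. If at least $\gamma n$ vertices on each side are unmatched, we are in the yes case and can stop. Otherwise, number both sides by $[n]$ so that matched vertices get equal numbers. Define a digraph $D$ on $[n]$ by $u\to v$ if $u=v$ or if the left vertex $u$ is adjacent in $K$ to the right vertex $v$.

Fix integers $h$ and $k$. A *word* is an element of $[n]^k$, and $w\to w'$ means that there is an arc in every coordinate. The vertices of $H$ are the sequences $s=(w_0,\dots,w_{2h})$ of words. Two sequences are adjacent if every word in an odd position of either one has an arc to some word in an even position of the other. Our instance is $B(H)$ with unit weights. Put $M=|V(H)|$ and $\eta=(2h+1)k\gamma$.

*The no case.* Both $D$ and its reverse are $\gamma$-joined. Two sequences $s,s'$ are adjacent whenever

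$$w_{2i-1}\to w'_{2i}\quad\text{and}\quad w'_{2i-1}\to w_{2i}\qquad(i=1,\dots,h).$$

After exchanging positions $2i-1$ and $2i$ in $s'$, this relation is a product of $(2h+1)k$ digraphs, each of which is $D$, its reverse, or the complete relation. By Lemma 5, any two subsets of $V(H)$ of density at least $\eta$ are joined by an edge. So a tour cover visits at least $(1-\eta)M$ vertices on one of the two sides, and $\mathrm{OPT}\ge2(1-\eta)M$.

*The yes case.* Remove the unmatched vertices from the biclique. We obtain a left set $A_1$ and a right set $A_0$, which we may take of equal size at least $(1/2-2\gamma)n$. They are disjoint as subsets of $[n]$, since a common number would give an edge of $K$. There is no arc from $A_1$ to $A_0$.

For a word with all letters in $A_0\cup A_1$, replace each letter of $A_j$ by $j$, and call the resulting binary number its *height*. Heights do not decrease along arcs between such words. A sequence is *regular* if all its words have heights and these are distinct. The fraction of irregular sequences is at most $\zeta=4\eta+(2h+1)^22^{-k}$.

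Let $I$ be the set of regular sequences whose highest word is in an odd position. Suppose that $s,s'\in I$ are adjacent, possibly with $s=s'$. The highest word of $s$ is no higher than some word in an even position of $s'$, so it is strictly lower than the highest word of $s'$. The same holds with $s$ and $s'$ exchanged, which is impossible. Thus $V(H)\setminus I$ is a vertex cover.

For each even position $j$, fix a cyclic order of the other $2h$ positions that alternates between odd and even. Given a regular sequence whose highest word is in position $j$, move each of its other words one step along this order. Since $D$ has all loops, the new sequence is adjacent to the old one. Each orbit of this map has $2h$ elements.

So the regular sequences outside $I$, of which there are at most $\frac{h+1}{2h+1}M$, split into paths with $2h$ vertices. Treat each irregular sequence as a path on its own. Lemma 1 gives

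$$\mathrm{OPT}\le(1+1/h+4\zeta)M+2 .$$

Choose $h$ large, then $k$ large, and then $\gamma$ small. The reduction takes polynomial time, and the ratio between the two cases exceeds $2-\varepsilon$. ∎

The SSEH enters this proof only through the hardness of the biclique problem above.

## 3 A 21/8-Approximation Algorithm

### 3.1 Four Steps of the Algorithm

Let $G$ be bipartite with sides $V_0$ and $V_1$. By trying both ends of one edge, we may assume that we know a vertex $r$ on an optimal tour cover. We use the rooted form of the relaxation in [13]:

$$\min c(x)\quad\text{s.t.}\quad x(\delta(S))\ge2\ \text{ for all }S\subseteq V\setminus\{r\}\text{ with }E(S)\ne\emptyset,\qquad x\ge0. \tag{3}$$

This program has a compact form. For each edge $uv$ not containing $r$, require a flow of value 2 from $r$ to $\{u,v\}$ within the capacities $x$.

**Step 1.** Solve (3). Put $y_r=1$ and $y_v=\min\{1,x(\delta(v))/2\}$ for $v\ne r$.

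**Step 2.** Draw $\theta$ uniformly from $(0,1)$ and let $U=\{v\in V_0:y_v\ge\theta\}\cup\{v\in V_1:y_v\ge1-\theta\}$.

**Step 3.** Form $W$ from $U$ by adding each $v\notin U$ independently with probability
$$p_v=\min\Big\{1,\frac{y_v}{20(1-y_v)^2}\Big\},$$
where $p_v=1$ if $y_v=1$.

**Step 4.** Return Christofides' tour through $W$, computed with the shortest path distances of $G$.

Applying (3) to $S=\{u,v\}$ gives

$$y_u+y_v-1\ge x_{uv}\quad\text{for every edge }uv\text{ with }y_u,y_v<1. \tag{4}$$

So $y_u+y_v\ge1$ on every edge, $U$ is a vertex cover containing $r$, and the output is a tour cover. Also $\Pr[v\in U]=y_v$. The purpose of Step 3 is to give the vertices of $U$ nearby neighbours in $W$, which shortens the spanning tree.

### 3.2 Analysis of the Last Step

Let $m_v$ be the least weight of an edge at $v$. Let $d_v$ be the least weight of an edge from $v$ to $W$, or $\infty$ if there is none.

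**Lemma 6.** *The output weighs at most $\frac32c(x)+\Delta$, where*

$$\Delta=\sum_{v\in W}(1-y_v)\big(m_v+\min\{d_v,2m_v\}\big).$$

*Proof.* For $\tau>0$, link two vertices of $W$ if their distance is at most $\tau$, and let $k(\tau)$ be the number of components obtained. The minimum spanning tree on $W$ weighs $\int_0^\infty(k(\tau)-1)\,d\tau$.

For a component $C$, let $S_C$ be the set of vertices within distance $\tau/2$ of $C$. These sets are disjoint. If $|C|\ge2$, then $S_C$ contains a shortest path between two linked vertices, and hence an edge. If $C=\{v\}$, then $\tau<d_v$, and $S_C$ contains an edge unless $\tau<2m_v$, in which case $S_C=\{v\}$. Summing over the components that do not contain $r$, we get

$$k(\tau)-1\le\frac12\sum_Cx(\delta(S_C))+\sum_{v\in W:\ \tau<\min\{d_v,2m_v\}}(1-y_v).$$

Take an edge $e$ whose ends are at distances $\alpha\le\beta$ from $W$. It lies in none of the cuts $\delta(S_C)$ when $\tau<2\alpha$ or $\tau\ge\alpha+\beta+c_e$. It lies in at most one when $\tau<2\beta$, and always in at most two. The number of these cuts containing $e$ therefore integrates to at most $2(\beta-\alpha)+2(\alpha+c_e-\beta)=2c_e$. So the tree weighs at most

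$$c(x)+\sum_{v\in W}(1-y_v)\min\{d_v,2m_v\}.$$

Let $J\subseteq W$ be the set of vertices of odd degree in the tree. By [6], parity correction costs at most $c(x')$ for any $x'\ge0$ such that $x'(\delta(S))\ge1$ whenever $|S\cap J|$ is odd. Obtain $x'$ from $x/2$ by adding $1-y_v$ on a lightest edge at $v$, for each $v\in W$.

To check a cut, we may assume $r\notin S$. If $S$ contains an edge, then (3) applies. Otherwise $\delta(S)\supseteq\delta(v)$ for some $v\in S\cap J$, and $x'(\delta(v))\ge1$. Adding $c(x')=c(x)/2+\sum_{v\in W}(1-y_v)m_v$ to the bound for the tree completes the proof. ∎

### 3.3 Analysis of the Choice of $W$

**Lemma 7.** $\mathbb{E}[\Delta]\le\frac98c(x)$.

*Proof.* Only vertices with $0<y_v<1$ contribute to $\Delta$. Fix such a vertex $v$. Below, $u$ ranges over its neighbours with $x_{uv}>0$. The numbers $\lambda_u=x_{uv}/(2y_v)$ sum to 1.

If $v\in W\setminus U$, then all neighbours of $v$ lie in $U$, so $d_v=m_v$. The expected contribution of this case is

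$$2m_v(1-y_v)^2p_v\le\frac{2y_vm_v}{20}\le\frac1{20}\sum_uc_{uv}x_{uv}. \tag{5}$$

Now fix $\theta$ with $v\in U$. The weighted arithmetic-geometric mean inequality gives $\prod_u\rho_u\le\sum_u\lambda_u\rho_u^{1/\lambda_u}$ for all $\rho_u\ge0$. Take $\rho_u=1$ if $c_{uv}>\tau$, and $\rho_u=\Pr[u\notin W\mid\theta]$ otherwise. Then

$$\Pr[d_v>\tau\mid\theta]\le\sum_u\lambda_u\Big(\mathbf 1[c_{uv}>\tau]+\mathbf 1[u\notin U](1-p_u)^{1/\lambda_u}\Big).$$

Integrating over $m_v\le\tau\le2m_v$ and using $m_v\le c_{uv}$, we obtain

$$\mathbb{E}\big[m_v+\min\{d_v,2m_v\}\mid\theta\big]\le\sum_u\lambda_uc_{uv}\Big(2+\mathbf 1[u\notin U](1-p_u)^{1/\lambda_u}\Big).$$

Since $\Pr[v\in U]=y_v$ and $\Pr[u\notin U]=1-y_u$, the expected contribution of the case $v\in U$ is at most

$$\sum_uc_{uv}x_{uv}\,(1-y_v+T_{vu}),\qquad T_{vu}=\frac{(1-y_u)(1-y_v)}{2y_v}\,(1-p_u)^{2y_v/x_{uv}}. \tag{6}$$

It remains to bound the total coefficient of $c_{uv}x_{uv}$ in (5) and (6), for an edge with $x_{uv}>0$. If $y_u=1$ or $y_v=1$, it is at most $1+1/20$.

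Otherwise put $\sigma=y_u+y_v-1$, so that $x_{uv}\le\sigma<1$ by (4). If $p_u=1$, then $T_{vu}=0$. If $p_u<1$, we use $1-p_u\le\mathrm e^{-p_u}$ and then $\mathrm e^{-z}\le1/(\mathrm ez)$ with $z=2y_vp_u/\sigma$. In both cases,

$$T_{vu}\le\frac{5\sigma}{\mathrm e}\cdot\frac{(1-y_u)(1-y_v)}{y_uy_v}\cdot\frac{(1-y_u)^2}{y_v}.$$

The product $P=(1-y_u)(1-y_v)$ is at most $1/4$, and $y_uy_v=P+\sigma$. So the middle factor is at most $1/(1+4\sigma)$. Moreover $(1-y_u)/y_v=1-\sigma/y_v\le1-\sigma$, and $(1-y_u)+(1-y_v)=1-\sigma$. Therefore

$$T_{vu}+T_{uv}\le\frac5{\mathrm e}\cdot\frac{\sigma(1-\sigma)^2}{1+4\sigma}\le\frac{1.84\,\sigma}{1+6\sigma}\le\sigma+\frac1{40}.$$

The second inequality uses $(1-\sigma)^2(1+6\sigma)\le1+4\sigma$. The third is equivalent to $6\sigma^2-0.69\sigma+0.025\ge0$, and this quadratic has negative discriminant. The coefficient is thus at most

$$(1-\sigma)+\frac2{20}+\sigma+\frac1{40}=\frac98 .\qquad ∎$$

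**Theorem 4.** *On bipartite graphs with nonnegative weights, the minimum tour cover problem has a deterministic polynomial-time $21/8$-approximation algorithm, and a relaxation of polynomial size with gap at most $21/8$.*

*Proof.* By Lemmas 6 and 7, the expected weight of the output is at most $(\frac32+\frac98)c(x)=\frac{21}8c(x)$. For the right root, $c(x)\le\mathrm{OPT}$.

Step 2 has $O(|V|)$ possible outcomes, which we can enumerate. Given $U$ and some of the decisions of Step 3, the distribution of each $d_v$ is computed by sorting the edges at $v$. The method of conditional expectations therefore finds a set $W$ with $\Delta\le\frac98c(x)$.

For the relaxation, let $r'$ and $r''$ be the two candidate roots. Write $x=x'+x''$ with $x',x''\ge0$, and introduce a variable $\lambda\in[0,1]$. Require the flows of the compact form of (3) with value $2\lambda$ from $r'$ within $x'$, and with value $2(1-\lambda)$ from $r''$ within $x''$. Every tour cover is feasible. The optimum is the smaller of the two rooted optima, which is at least $\frac8{21}\mathrm{OPT}$. ∎

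## References

1. Arkin, E.M., Halldórsson, M.M., Hassin, R.: Approximating the tree and tour covers of a graph. Information Processing Letters 47, 275–282 (1993)
2. Bazzi, A., Fiorini, S., Pokutta, S., Svensson, O.: No small linear program approximates vertex cover within a factor 2 − ε. Mathematics of Operations Research 44(1), 147–172 (2019)
3. Bhangale, A., Gandhi, R., Hajiaghayi, M.T., Khandekar, R., Kortsarz, G.: Bicovering: Covering edges with two small subsets of vertices. In: Proc. ICALP (2016)
4. Christofides, N.: Worst-case analysis of a new heuristic for the travelling salesman problem. Technical Report 388, Carnegie Mellon University (1976)
5. Dinur, I., Mossel, E., Regev, O.: Conditional hardness for approximate coloring. SIAM Journal on Computing 39(3), 843–873 (2009). Numbering as in arXiv:cs/0504062
6. Edmonds, J., Johnson, E.L.: Matching, Euler tours and the Chinese postman. Mathematical Programming 5, 88–124 (1973)
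7. Frei, F., Ghazy, A., Hartmann, T.A., Hörsch, F., Marx, D.: From Chinese postman to salesman and beyond II: Inapproximability and parameterized complexity. arXiv:2502.18541 (2025)
8. Fujito, T.: How to trim a MST: A 2-approximation algorithm for minimum cost-tree cover. ACM Transactions on Algorithms 8(2), 16:1–16:11 (2012)
9. Fujito, T., Nagamochi, H.: A 2-approximation algorithm for the minimum weight edge dominating set problem. Discrete Applied Mathematics 118(3), 199–207 (2002)
10. Goemans, M.X., Williamson, D.P.: A general approximation technique for constrained forest problems. SIAM Journal on Computing 24(2), 296–317 (1995)
11. Karlin, A.R., Klein, N., Oveis Gharan, S.: A (slightly) improved bound on the integrality gap of the subtour LP for TSP. In: Proc. FOCS, pp. 832–843 (2022)
12. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within 2 − ε. Journal of Computer and System Sciences 74(3), 335–349 (2008)
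13. Könemann, J., Konjevod, G., Parekh, O., Sinha, A.: Improved approximations for tour and tree covers. Algorithmica 38(3), 441–449 (2003)
14. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proc. STOC (2017). Numbering as in arXiv:1610.02704
15. Manurangsi, P.: Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. Algorithms 11(1), 10 (2018). Numbering as in arXiv:1705.03581
16. Nguyen, V.H.: Approximating the minimum tour cover with a compact linear program. In: Advanced Computational Methods for Knowledge Engineering. Advances in Intelligent Systems and Computing, vol. 282. Springer (2014)
17. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026)
18. Raz, R.: A parallel repetition theorem. SIAM Journal on Computing 27(3), 763–803 (1998)
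19. Wolsey, L.A.: Heuristic analysis, linear programming and branch and bound. Mathematical Programming Study 13, 121–134 (1980)
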